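\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[boxruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
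\newcommand{\seq}{\mathrm{seq}}
\newcommand{\prd}{\mathrm{prod}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Three Records per Key Separate Pan-Privacy from\\ Robust Shuffle Privacy without an Honest Majority}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balcer, Cheu, Joseph, and Mao showed that counting distinct elements among $k$ keys has error $\Theta(\sqrt k)$ under both pan-privacy and robust shuffle privacy. They asked when a pan-private algorithm can be converted to a robust shuffle protocol, and whether the two models can be separated. We study both questions for \emph{per-key statistics}. These generalize distinct elements: each key contributes a bounded function of its records, and a key with more than $m$ records contributes nothing.

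Suppose that $m$, $\eps$, and the honest fraction $\gamma$ are constants, that $0<\delta\le 1/k$, and that $k$ and the number of users per key are large enough. We determine the optimal pan-private error of every such statistic up to a constant factor, in terms of a completely bounded norm. For $\gamma<1/m$ we do the same for robust shuffle privacy, where the projective tensor norm takes its place. By Grothendieck's inequality, the two errors agree up to a constant when $m\le 2$ and $\gamma<1/2$. At $m=3$ they can be as far apart as possible. We give a counting query that has pan-private error $O(\sqrt k)$ for every order of the stream and robust shuffle error $\Omega(k)$ for every $\gamma<1/2$, however many messages the users send.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Differential privacy~\cite{DMNS06} limits what a computation reveals about any one record. Its models differ in whom the contributors of those records must trust. In the central model, a curator sees and keeps all of the data. Two models that ask for less trust are pan-privacy~\cite{DNPRY10} and shuffle privacy~\cite{CSUZZ19,EFMRTT19}.

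A pan-private algorithm reads the records one at a time and must remain private if an intruder sees its memory once. In a shuffle protocol, each user holds one record and sends randomized messages through a channel that hides who sent them. Balcer, Cheu, Joseph, and Mao~\cite{BCJM21} call such a protocol \emph{robust} if it is private whenever at least a $\gamma$ fraction of the users take part.

They found that the two models behave alike. In particular, both count the distinct elements of a dataset over $[k]$ with optimal error $\Theta(\sqrt k)$, and both do so by keeping one noisy bit per element and adding up the results. Their paper ends by asking what structure allows a pan-private algorithm to be moved to the shuffle model, and whether some problem separates the models.

We determine how far the agreement extends among problems of the same shape. Suppose that each record consists of a key $j\in[k]$ and a letter from an alphabet $\Sigma$. A \emph{per-key statistic of degree $m$} groups the records by key, applies a bounded function $F$ to each group, and sums the results. Groups with more than $m$ records contribute zero. Examples are the number of absent keys (which is equivalent to distinct elements), the number of keys that occur exactly twice, and the size of a filtered join of $m$ tables on a unique key. A curator can release any of these with error $O(1/\eps)$.

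A pan-private algorithm can apply a \emph{matrix} to a key's noisy state each time a record arrives. We show that, in a sufficiently robust shuffle protocol, each record can in effect only multiply by a \emph{scalar}. The difference is invisible with two records per key, and it is decisive with three.

\subsection{Our Contributions}
We treat $m$ as a constant and take $\eps\le1$. All of our lower bounds assume that $\delta\le1/k$ and that $k$ exceeds a constant depending on $m$. The quantities $\cE_\seq$ and $\cE_\prd$ below are roughly $\sqrt k/\eps$ times the norm of $F$, after allowing $F$ to be approximated (Definition~\ref{def:cost}). Figure~\ref{fig:results} gives a summary.

\begin{enumerate}
\item For $n\ge5mk$ records, the optimal pan-private error of every degree-$m$ statistic is $\Theta(\cE_\seq(F,\eps))$ (Theorems~\ref{thm:pan-upper} and~\ref{thm:pan-lower}). The norm here is the completely bounded norm, which measures the cost of writing $F$ as a product of contractions. The upper bound satisfies pure pan-privacy.

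\item For $\gamma<1/m$, $\delta>0$, and $n\ge 6mk/(1-m\gamma)$, the optimal robust shuffle error lies between $\Omega(\cE_\prd(F,\eps))$ and $O_\gamma(\cE_\prd(F,\eps^{1/\gamma}))$ (Theorems~\ref{thm:shuf-upper} and~\ref{thm:shuf-lower}). The norm here is the projective norm, which measures the cost of writing $F$ as an average of products of scalars. The bounds match when $\eps$ and $\gamma$ are constants. In that regime, pan-private accuracy can be reproduced in the shuffle model exactly when $\cE_\prd=O(\cE_\seq)$. This always holds for $m\le2$ (Corollary~\ref{cor:convert}).

\item We separate the models at $m=3$ (Theorem~\ref{thm:sep}). For every $N$ there is a counting query on $3N$ letters whose pan-private error is $O(\sqrt k/\eps)$ and whose robust shuffle error is $\Omega(\min(k,\sqrt{kN}/\eps))$ whenever $\gamma<1/2$ and $n\ge18k/(1-2\gamma)$. For constant $\eps$ and $N=k$, the gap is $\sqrt k$ against $k$. Neither the dependence on $N$ nor the dependence on $k$ can be improved within this class. An explicit query with the same gap, on a larger alphabet, counts the keys whose three records multiply to the identity in $\mathrm{SL}_2(p)$ (Corollary~\ref{cor:group}).
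\end{enumerate}

The range $\gamma<1/2$ includes the value $\gamma=1/3$ at which the lower bounds of~\cite{BCJM21} are stated. We do not prove a separation for $\gamma\ge1/2$, and our shuffle bounds do not match in their dependence on $\eps$.

\begin{figure}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
Privacy Type & Any statistic $F$ of degree $m$ & The query of Theorem~\ref{thm:sep}\\
\hline\hline
Central & $O(1/\eps)$ \cite{DMNS06} & $O(1/\eps)$ \cite{DMNS06}\\
\hline
Pan & $\Theta(\cE_\seq(F,\eps))$ & $O(\sqrt k/\eps)$\\
\hline
Robust Shuffle & $O_\gamma(\cE_\prd(F,\eps^{1/\gamma}))$ & $O_\gamma(\min(k,\sqrt{kN}/\eps^{1/\gamma}))$\\
 & $\Omega(\cE_\prd(F,\eps))$ for $\gamma<1/m$ & $\Omega(\min(k,\sqrt{kN}/\eps))$ for $\gamma<1/2$\\
\hline
\end{tabular}
\caption{Additive error with $k$ keys, for constant $m$, $\eps\le1$, and $0<\delta\le1/k$. The lower bounds require $k$ and $n/k$ to be large enough. Entries without a citation are proved here.}
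\label{fig:results}
\end{figure}

\subsection{Related Work}
Dwork, Naor, Pitassi, Rothblum, and Yekhanin~\cite{DNPRY10} counted distinct elements pan-privately with error $O(\sqrt k/\eps)$. Our algorithm follows theirs in keeping each key's state close to a fixed distribution. Mir, Muthukrishnan, Nikolov, and Wright~\cite{MMNW11} proved an $\Omega(\sqrt k)$ lower bound, which~\cite{BCJM21} raised to $\Omega(\sqrt{k/\eps})$ and carried over to robust shuffle privacy. As a special case, our theorems give $\Omega(\min(k,\sqrt k/\eps))$ in both models. Ghazi, Kamath, Kumar, and Manurangsi~\cite{GKKM22} estimate the number of keys of each multiplicity in both models. This corresponds to an alphabet with one letter.

The robust shuffle lower bounds of Cheu and Ullman~\cite{CU21} and of Nissim and Yan~\cite{NY21} go through pan-privacy, so they cannot separate the models. Those of Chen, Ghazi, Kumar, and Manurangsi~\cite{CGKM21} and of Beimel, Haitner, Nissim, and Stemmer~\cite{BHNS20} limit the number of messages. Ours do neither. Some robustness assumption is needed: Bitansky, Erabelli, Garg, and Ishai~\cite{BEGI25} showed that, without one, shuffle protocols can realize any central mechanism with essentially the same utility.

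The mathematics behind the gap is classical. The completely bounded norm of a multilinear form is due to Christensen and Sinclair~\cite{CS87}, and it also characterizes quantum query algorithms~\cite{ABP19}. Varopoulos~\cite{Var74} showed that matrices can outperform scalars in degree three, and Dixon~\cite{Dix76} did so using Steiner systems with random signs. Our hard query is a version of Dixon's construction. The same phenomenon gives unbounded violations of three-party Bell inequalities~\cite{PWPVJ08,BV13}. Our state update is the Gaussian second quantization of a contraction~\cite{Nel73}. What we add is that these norms govern the error in the two privacy models. The closest result of this kind that we know is by Edmonds, Nikolov, and Ullman~\cite{ENU20}, who characterize non-interactive locally private linear queries by a matrix factorization norm. Like them, we obtain hard inputs from a dual witness.

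\subsection{Organization}
Section~\ref{sec:prelims} defines the models, the statistics, and the norms. Section~\ref{sec:direct} proves a direct sum lemma that all of our lower bounds use. Sections~\ref{sec:pan} and~\ref{sec:shuf} treat pan-privacy and robust shuffle privacy, and Section~\ref{sec:compare} compares them. Section~\ref{sec:conc} lists further questions.

\section{Preliminaries}
\label{sec:prelims}
Throughout, $m\ge1$ and $0<\eps\le1$. Hidden constants depend only on $m$, except that those in $O_\gamma$ may also depend on $\gamma$. We write $k_0$ for a sufficiently large constant depending only on $m$.

\subsection{Differential Privacy}
For distributions $P$ and $\mu$, write $P\approx_{\eps,\delta}\mu$ if $P(E)\le e^\eps\mu(E)+\delta$ and $\mu(E)\le e^\eps P(E)+\delta$ for all events $E$. Two inputs in $\cX^n$ are \emph{neighbors} if they differ in one position.

\begin{definition}[Differential Privacy~\cite{DMNS06}]
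An algorithm $\cM$ is \emph{$(\eps,\delta)$-differentially private} if $\cM(\vec x)\approx_{\eps,\delta}\cM(\vec x\,')$ for all neighbors $\vec x,\vec x\,'$. We omit $\delta$ when it is zero.
\end{definition}

Post-processing preserves this guarantee. \emph{Group privacy} says that inputs differing in $d$ positions satisfy $\cM(\vec x)\approx_{d\eps,\,de^{d\eps}\delta}\cM(\vec x\,')$. We also use the following consequences of closeness, which hold for every $\eps'\ge0$.

\begin{fact}
\label{fact:close}
Suppose $P\approx_{\eps',\delta'}\mu$. Then
\begin{enumerate}[label=(\alph*)]
\item $\int h\,d\mu\le e^{\eps'}\int h\,dP+\delta'$ for every $h$ with values in $[0,1]$;
\item there is a function $L$ with values in $[e^{-\eps'},e^{\eps'}]$ such that $\|P-L\mu\|_1\le2\delta'$.
\end{enumerate}
\end{fact}
\begin{proof}
For (a), integrate over the level sets of $h$. For (b), let $p$ and $q$ be densities of $P$ and $\mu$, and clip $p/q$ to $[e^{-\eps'},e^{\eps'}]$. The error is $\int(p-e^{\eps'}q)_++\int(e^{-\eps'}q-p)_+\le2\delta'$.
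\end{proof}

\subsection{Pan-privacy}
An \emph{online algorithm} starts from a random state and updates it, using fresh randomness, after each record. It computes its output from the final state.

\begin{definition}[Pan-privacy~\cite{DNPRY10,AJM20,BCJM21}]
An online algorithm is \emph{$(\eps,\delta)$-pan-private} if, for every time $i$, the pair consisting of its state at time $i$ and its output is an $(\eps,\delta)$-differentially private function of the stream.
\end{definition}

As in~\cite{BCJM21}, this is record-level privacy against one intrusion. We do not restrict memory or running time, and we allow real-valued states.

\subsection{Shuffle Privacy}
A \emph{shuffle protocol} $\cP=(\cR,\cA)$ for $n$ users has a randomizer $\cR$, which maps a record to any number of messages, and an analyzer $\cA$, which receives all of the messages in uniformly random order. Both may use $n$ and public randomness.

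\begin{definition}[Robust Shuffle Privacy~\cite{BCJM21}]
$\cP$ is \emph{$(\eps,\delta,\gamma)$-robustly shuffle private} if, for every value of the public randomness and every integer $h\in[\gamma n,n]$, the shuffled messages of $h$ users are an $(\eps,\delta)$-differentially private function of their records.
\end{definition}

Accuracy is required only when all $n$ users take part.

\subsection{Per-Key Statistics}
Fix a finite alphabet $\Sigma$, and let $\cX=([k]\times\Sigma)\cup\{\bot\}$. The blank record $\bot$ plays the role of the dummy element in~\cite{BCJM21}. Reading it as a record of one extra key would change every answer by at most $1$. For $\vec x\in\cX^n$, let $w_j(\vec x)$ be the word formed by the letters of the records with key $j$, in order of appearance.

\begin{definition}[Per-Key Statistic]
A \emph{statistic of degree $m$} is a tuple $F=(f_0,\dots,f_m)$ of symmetric functions $f_t:\Sigma^t\to[-1,1]$. Set $F(w)=f_{|w|}(w)$ if $|w|\le m$, and $F(w)=0$ otherwise. The associated query is
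\[
Q_F(\vec x)=\sum_{j=1}^kF(w_j(\vec x)).
\]
An algorithm has \emph{error $\alpha$} if, on every $\vec x\in\cX^n$, its output is within $\alpha$ of $Q_F(\vec x)$ with probability at least $9/10$.
\end{definition}

The query is defined on all inputs, ignores their order, and has sensitivity at most $4$. A \emph{contraction} is a linear map of operator norm at most $1$.

\begin{definition}[Two Norms]
Let $g:\Sigma^t\to\R$. The \emph{sequential norm} $\|g\|_\seq$ is the infimum of $\|u\|\|v\|$ over all representations
\[
g(a_1,\dots,a_t)=\ip{u}{A_t(a_t)\cdots A_1(a_1)v},
\]
where $H_0,\dots,H_t$ are Euclidean spaces, $v\in H_0$, $u\in H_t$, and each $A_i(a):H_{i-1}\to H_i$ is a contraction. The \emph{product norm} $\|g\|_\prd$ is the minimum of $\sum_\ell|q_\ell|$ over all representations
\[
g(a_1,\dots,a_t)=\sum_\ell q_\ell\,\phi_{\ell,1}(a_1)\cdots\phi_{\ell,t}(a_t),\qquad\phi_{\ell,i}:\Sigma\to[-1,1].
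\]
\end{definition}

These are the real completely bounded norm and the projective norm. Taking direct sums shows that $\|\cdot\|_\seq$ satisfies the triangle inequality. Taking diagonal matrices shows that $\|g\|_\infty\le\|g\|_\seq\le\|g\|_\prd$, and all three are equal when $t\le1$. An algorithm may replace $F$ by an approximation of smaller norm, which leads to the next definition.

\begin{definition}[Cost]
\label{def:cost}
For $\star\in\{\seq,\prd\}$ and $\tau>0$, let
\[
\cE_\star(F,\tau)=\max_{0\le t\le m}\ \min_{g:\Sigma^t\to\R}\left(k\,\|f_t-g\|_\infty+\frac{\sqrt k}{\tau}\,\|g\|_\star\right).
\]
\end{definition}

For example, $f_0=1$ and $f_1=0$ give $k$ minus the number of distinct keys, and both costs equal $\min(k,\sqrt k/\tau)$.

Write $\ip Tg=\sum_aT(a)g(a)$. The inner minimum in Definition~\ref{def:cost} is the infimal convolution of two norms, so its dual unit ball is the intersection of their dual unit balls. This gives the following.

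\begin{fact}
\label{fact:dual}
There are $t\le m$ and $T:\Sigma^t\to\R$ such that $k\ip T{f_t}=\cE_\star(F,\eps)$, $\|T\|_1\le1$, and $|\ip Tg|\le\|g\|_\star/(\eps\sqrt k)$ for all $g$.
\end{fact}

\section{From Many Keys to One}
\label{sec:direct}
An algorithm need not treat the keys separately, so our lower bounds require a direct sum argument. The idea is to give each key a final chance to be cancelled. Once the other records have been processed, the effect of cancelling key $j$ serves as an estimate of that key's contribution. These $k$ effects are coefficients of one bounded function along orthogonal directions, so most of them are small.

Fix $t\le m$ and a letter $a^*$. Give each key $j$ a \emph{configuration} $(b_j,a_j,\sigma_j)\in\{0,1\}\times\Sigma^t\times\{0,1\}$. The configurations determine an input with $t+2$ \emph{stages}, in which each key owns fixed positions.
\begin{itemize}
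\item In stage $0$, key $j$ owns $m+1$ positions. They are all blank if $b_j=1$, and they all hold $(j,a^*)$ if $b_j=0$.
\item In stage $i\in[t]$, key $j$ owns one position, which holds $(j,a_{j,i})$.
\item Stage $t+1$ is like stage $0$, with $\sigma_j$ in place of $b_j$.
\end{itemize}
The stages use at most $5mk$ positions, and all other positions are blank. On such an input,
\[
Q_F=\sum_{j=1}^kb_j\sigma_jf_t(a_j).
\]

\begin{definition}[View]
A \emph{view} of an algorithm $\cM$ is a random variable $S$ with three properties. Its law is determined by $(b_j,a_j)_{j\in[k]}$. The output of $\cM$ can be sampled from $S$ and $\sigma=(\sigma_j)_{j\in[k]}$ using fresh randomness. Finally, flipping one bit $b_j$ gives an $\bigl(m+1,\,(m+1)e^{m+1}\delta\bigr)$-close law for $S$.
\end{definition}

The last property will follow from group privacy. A \emph{probe} consists of a key $j$, values of $(b_{j'},a_{j'})$ for all $j'\ne j$, and a function $c$ from values of $S$ to $[-1,1]$. Its \emph{response} is the function on $\Sigma^t$ given by
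\[
g_c(a)=\E[c(S)\mid b_j=1,\,a_j=a]-\E[c(S)\mid b_j=0,\,a_j=a].
\]
For a distribution $\bD$ on $\Sigma^t$, let $\|c\|_\bD^2=\E[c(S)^2]$, where $b_j$ is uniform and $a_j\sim\bD$ independently.

\begin{lemma}[Direct Sum]
\label{lem:direct}
Let $k\ge k_0$ and $\delta\le1/k$. Let $\cM$ have error $\alpha$ and view $S$. Suppose that $|T(a)|\le\bD(a)$ for all $a\in\Sigma^t$, that $\kappa\ge1$, and that every probe satisfies
\begin{equation}
\label{eq:probe}
|\ip T{g_c}|\le\kappa\left(\frac{\|c\|_\bD}{\sqrt k}+\frac1k\right).
\end{equation}
Then $\alpha=\Omega(k\ip T{f_t}/\kappa)$.
\end{lemma}

The proof needs the usual $\sqrt k$ bound for private inner products~\cite{MMPRTV10,MMNW11,HMST22} in order to absorb sampling error. Appendix~\ref{app:base} proves the form that we use.

\begin{lemma}
\label{lem:base}
Let $k\ge k_0$ and $\delta\le1/k$. If $\cM$ has error $\alpha$ and has a view, then $\alpha=\Omega(\sqrt k\,\|f_t\|_\infty)$.
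\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:direct}]
For $\theta\in[0,1/4]$, draw the configurations independently as follows. Take $b_j$ uniform and $a_j\sim\bD$, and let $\sigma_j=1$ with probability
\[
p_j=\frac12+\theta s_j,\qquad\text{where } s_j=(2b_j-1)\frac{T(a_j)}{\bD(a_j)}\in[-1,1].
\]
The joint law of $(b,a,S)$ does not depend on $\theta$.

\underline{The output moves slowly}: Fix a set of outputs. Let $H_S(\sigma)\in[0,1]$ be the probability that the output lies in this set, given $S$ and $\sigma$, and extend $H_S$ multilinearly to $[0,1]^k$. The overall probability of the set is $P(\theta)=\E[H_S(p)]$. Therefore
\[
P'(\theta)=\sum_{j=1}^k\E[s_jc_j],\qquad\text{where } c_j=\partial_jH_S(p)\in[-1,1].
\]
Given $(b,a,S)$, the variables $(\sigma_j-p_j)/\sqrt{p_j(1-p_j)}$ are orthonormal and have mean zero. The coefficient of $H_S$ along the $j$th is $\sqrt{p_j(1-p_j)}\,c_j$. Since $H_S$ has variance at most $1/4$ and $p_j(1-p_j)\ge3/16$, Bessel's inequality gives $\sum_jc_j^2\le4/3$.

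The derivative $c_j$ does not depend on $p_j$. Once we condition on $(b_{j'},a_{j'})_{j'\ne j}$, it is therefore a function of $S$ alone, and so it defines a probe. The conditional expectation of $s_jc_j$ is $\frac12\ip T{g_{c_j}}$. By~\eqref{eq:probe}, Jensen's inequality, and Cauchy--Schwarz,
\[
|P'(\theta)|\le\frac\kappa2\sum_{j=1}^k\left(\sqrt{\frac{\E[c_j^2]}k}+\frac1k\right)\le\frac\kappa2\left(\sqrt{4/3}+1\right).
\]
For $\theta_1=1/(4\kappa)$, it follows that $|P(\theta_1)-P(0)|<0.3$.

\underline{The answer moves quickly}: We have
\[
\E[Q_F]=\frac k4\,\E_\bD[f_t]+\frac{\theta k}2\ip T{f_t},
\]
so the means at $0$ and $\theta_1$ differ by $k\ip T{f_t}/(8\kappa)$. By Chebyshev's inequality, the output is within $\alpha+4\sqrt k\|f_t\|_\infty$ of $\E[Q_F]$ except with probability $1/10+1/16$. If this radius were less than half the difference of the means, the set of outputs above their midpoint would have $P(\theta_1)-P(0)>0.6$. Hence
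\[
\alpha+4\sqrt k\,\|f_t\|_\infty\ge\frac{k\ip T{f_t}}{16\kappa}.
\]
By Lemma~\ref{lem:base}, the left side is $O(\alpha)$.
\end{proof}

\section{Pan-private Per-Key Statistics}
\label{sec:pan}
\subsection{Upper Bound for Pan-privacy}
Our algorithm stores one vector for each key. The vector is almost a standard Gaussian, with a slight tilt in one direction. A record applies a contraction to it and then adds just enough noise to restore the Gaussian covariance. The tilt thus follows the matrix product in the definition of $\|\cdot\|_\seq$, while the distribution stays close to Gaussian.

We first combine the different word lengths. For each $t$, take a minimizer $g_t$ in the definition of $\cE_\seq(F,\eps)$. Take a representation of $g_t$ with spaces $H_{t,i}$, contractions $A_{t,i}(a)$, and vectors satisfying $\|u_t\|^2=\|v_t\|^2\le2\|g_t\|_\seq$. Let $H=\bigoplus_{t,i}H_{t,i}$. Let $A(a)$ map $H_{t,i-1}$ to $H_{t,i}$ by $A_{t,i}(a)$, and let it map $H_{t,t}$ to zero. Then $A(a)$ is a contraction on $H$.

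Put $W=\sum_t\|u_t\|^2$. If $W>0$, let $u=W^{-1/2}\bigoplus_tu_t$ and $v=W^{-1/2}\bigoplus_tv_t$, which are unit vectors. For every word $w=(a_1,\dots,a_\ell)$,
\begin{equation}
\label{eq:rep}
W\ip u{A(a_\ell)\cdots A(a_1)v}=g(w),
\end{equation}
where $g(w)=g_\ell(w)$ for $\ell\le m$ and $g(w)=0$ otherwise.

Let $\bN$ be the standard Gaussian distribution on $H$, and let $\clip_B$ round a number to the interval $[-B,B]$. Algorithm~\ref{alg:pan} gives the pseudocode.

\begin{algorithm}[h]
\caption{$\cQ_F$, an online algorithm for $Q_F$}
\label{alg:pan}
\KwIn{Stream $\vec x\in\cX^n$; the representation~\eqref{eq:rep}; privacy parameter $\eps$}
Set $\eta\gets\eps/5$ and $B\gets\eps\sqrt k$\;
\For{each key $j\in[k]$}{Draw $V_j\in H$ with density $1+\eta\sgn\ip v{\cdot}$ relative to $\bN$\;}
\For{each non-blank record $(j,a)$ in the stream}{Set $V_j\gets A(a)V_j+(I-A(a)A(a)^\top)^{1/2}Z$ for a fresh $Z\sim\bN$\;}
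\Return{$\frac W\eta\sqrt{\frac\pi2}\left(\sum_j\clip_B\ip u{V_j}+\mathbf{Lap}(4B/\eps)\right)$}\;
\end{algorithm}

\begin{theorem}
\label{thm:pan-upper}
For every statistic $F$ of degree $m$ and all $k$ and $n$, there is an $\eps$-pan-private algorithm with error $O(\cE_\seq(F,\eps))$.
\end{theorem}
\begin{proof}
If $W=0$ or $\eps\sqrt k<1$, then $k\max_t\|f_t\|_\infty\le\cE_\seq(F,\eps)$, and it suffices to output $0$. Otherwise we use $\cQ_F$.

\underline{Privacy}: Each update is a Markov kernel that preserves $\bN$. It therefore preserves the property of having a density in $[1-\eta,1+\eta]$ relative to $\bN$. So every $V_j$ has such a density at all times, whatever the stream. The vectors $V_j$ are independent, and changing one record affects at most two of them. Hence the state at any one time is private with parameter $2\ln\frac{1+\eta}{1-\eta}\le\frac{4\eta}{1-\eta}\le\eps$.

Suppose the changed record arrives before the intrusion. Then the output is obtained from the observed state by the same post-processing for both streams. Suppose instead that it arrives afterward. Then the observed state has the same law for both streams, and we condition on it. We can couple the final vectors so that at most two of them differ. The clipped sums then differ by at most $4B$, and the Laplace noise gives $\eps$-differential privacy.

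\underline{Accuracy}: Initially $\E[V_j]=\eta\sqrt{2/\pi}\,v$, and a record with letter $a$ multiplies this mean by $A(a)$. By~\eqref{eq:rep}, the output without clipping would have mean $\sum_jg(w_j)$. This is within $k\max_t\|f_t-g_t\|_\infty$ of $Q_F$.

The function $y-\clip_B(y)$ is odd and is bounded in absolute value by $y^2/B$. Its mean at $y=\ip u{V_j}$ is therefore at most $\eta/B$ in absolute value. So clipping adds bias $O(Wk/B)=O(W\sqrt k/\eps)$. The output has variance at most
\[
\frac{\pi W^2}{2\eta^2}\left((1+\eta)k+\frac{32B^2}{\eps^2}\right)=O\!\left(\frac{W^2k}{\eps^2}\right).
\]
Since $W\le2\sum_t\|g_t\|_\seq$, Chebyshev's inequality completes the proof.
\end{proof}

\subsection{Lower Bound for Pan-privacy}
Conversely, the transitions of any pan-private algorithm are close to contractions between suitable $L_2$ spaces. The response of a probe therefore has small sequential norm.

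\begin{theorem}
\label{thm:pan-lower}
Let $k\ge k_0$, $\delta\le1/k$, and $n\ge5mk$. Every $(\eps,\delta)$-pan-private algorithm for a statistic $F$ of degree $m$ has error $\Omega(\cE_\seq(F,\eps))$.
\end{theorem}
\begin{proof}
Take $t$ and $T$ from Fact~\ref{fact:dual} with $\star=\seq$, and take any distribution $\bD\ge|T|$. Present the stages in order, followed by blanks. The state $S$ at the end of stage $t$ is a view. By Lemma~\ref{lem:direct}, it suffices to prove~\eqref{eq:probe} with $\kappa=O(1)$.

Fix a probe with key $j$ and function $c$. Let $\mu_i$ be the law of the state after stage $i$ when all positions of key $j$ are blank. Thus $\mu_0$ is the law after stage $0$ when $b_j=1$. Let $\nu$ be the corresponding law when $b_j=0$. Let $K_{i,a}$ be the Markov kernel that carries the state through stage $i$ when key $j$ has letter $a$ in that stage. Letting kernels act on functions, we have
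\[
g_c(a)=\int K_{1,a_1}\cdots K_{t,a_t}c\ d(\mu_0-\nu).
\]
By group privacy and Fact~\ref{fact:close}(b), there is a function $v$ with $\|v\|_\infty=O(\eps)$ and $\|\mu_0-\nu-v\mu_0\|_1=O(\delta)$.

\underline{Truncating the kernels}: Pan-privacy gives $\mu_{i-1}K_{i,a}\approx_{\eps,\delta}\mu_i$. Let $p$ and $q$ be densities of these two measures. Put $\chi=\min(1,e^\eps q/p)$, with $\chi=1$ where $p=0$, and define $K'_{i,a}h=K_{i,a}(\chi h)$. Then
\begin{equation}
\label{eq:trunc}
\mu_{i-1}K'_{i,a}\le e^\eps\mu_i\qquad\text{and}\qquad\int(1-K'_{i,a}1)\,d\mu_{i-1}=\int(p-e^\eps q)_+\le\delta.
\end{equation}
The kernel $K'_{i,a}$ has mass at most $1$, so $(K'_{i,a}h)^2\le K'_{i,a}(h^2)$. By the first part of~\eqref{eq:trunc}, it maps $L_2(\mu_i)$ to $L_2(\mu_{i-1})$ with norm at most $e^{\eps/2}$.

Replace the kernels by their truncations one at a time, from left to right. If $|h|\le1$, then $|(K_{i,a}-K'_{i,a})h|\le1-K'_{i,a}1$. So by~\eqref{eq:trunc}, the $i$th replacement changes the integrand by at most $e^{(i-1)\eps}\delta$ in $L_1(\mu_0)$. We conclude that $\|g_c-g'\|_\infty=O(\delta)$, where
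\[
g'(a)=\ip v{K'_{1,a_1}\cdots K'_{t,a_t}c}_{L_2(\mu_0)}.
\]

\underline{Bounding the response}: Take adjoints, and restrict to the spans of the finitely many vectors that arise. This gives
\[
\|g'\|_\seq\le e^{t\eps/2}\,\|v\|_{L_2(\mu_0)}\,\|c\|_{L_2(\mu_t)}=O(\eps)\,\|c\|_{L_2(\mu_t)}.
\]
Key $j$ owns at most $2m+1$ positions in stages $0,\dots,t$. Apply group privacy and Fact~\ref{fact:close}(a) for each value of $(b_j,a_j)$, and then average. The result is $\|c\|_{L_2(\mu_t)}^2=O(\|c\|_\bD^2+\delta)$. The properties of $T$ now give
\[
|\ip T{g_c}|\le\frac{\|g'\|_\seq}{\eps\sqrt k}+O(\delta)=O\!\left(\frac{\|c\|_\bD+\sqrt\delta}{\sqrt k}+\delta\right).
\]
Since $\delta\le1/k$, this is~\eqref{eq:probe}.
\end{proof}

\section{Robust Shuffle Private Per-Key Statistics}
\label{sec:shuf}
\subsection{Upper Bound for Robust Shuffle Privacy}
The distinct elements protocol of~\cite{BCJM21} computes one noisy sum modulo $2$ for each key. We work modulo $3$, which lets each record multiply the signal by a complex number. Random phases then select the keys that have the right number of records.

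Let $\zeta=e^{2\pi\mathrm i/3}$. A distribution on $\Z_3$ is determined by $z=\E[\zeta^d]$ through the formula
\begin{equation}
\label{eq:digit}
\Prob[d]=\tfrac13\left(1+2\re(z\zeta^{-d})\right).
\end{equation}
This formula defines a distribution whenever $|z|\le1/2$ or $z\in[0,1]$. As in~\cite{BCJM21}, we add the users' digits by splitting them into shares.

\begin{lemma}[\cite{IKOS06}; Lemma 2.1 of~\cite{BBGN19}]
\label{lem:ikos}
For every $n$ and $\Delta\in(0,1/2)$ there is an $s=O(\log(n/\Delta))$ with the following property. Suppose that at most $n$ users each split a value in $\Z_3$ into $s$ uniformly random additive shares, and that the shares are shuffled. Then any two vectors of values with the same sum give distributions within total variation distance $\Delta$.
\end{lemma}

For each $t$, take a minimizer $g_t$ in the definition of $\cE_\prd(F,\eps^{1/\gamma})$, together with an optimal product representation. Put $W=\sum_t\|g_t\|_\prd$. If $W=0$, the protocol outputs $0$. Otherwise the public randomness does the following independently for each key $j$. It picks one term from these representations, with probability equal to the absolute value of its coefficient divided by $W$. Call the term $q_j\phi_{j,1}\cdots\phi_{j,t_j}$. It also picks independent uniform phases $\omega_{j,1},\dots,\omega_{j,t_j}$ on the complex unit circle. Define
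\[
z_j(a)=\frac1{2m}\sum_{i=1}^{t_j}\omega_{j,i}\,\phi_{j,i}(a),\qquad\eta=\frac\eps{10},\qquad\lambda=\eta^{1/(\gamma n)},
\]
and note that $|z_j(a)|\le1/2$. Algorithms~\ref{alg:rand} and~\ref{alg:ana} give the protocol $\cP_F=(\cR_F,\cA_F)$.

\begin{algorithm}[h]
\caption{Randomizer $\cR_F$}
\label{alg:rand}
\KwIn{Record $x\in\cX$; the public randomness}
\For{each key $j\in[k]$}{
Set $z\gets\lambda z_j(a)$ if $x=(j,a)$ for some letter $a$, and $z\gets\lambda$ otherwise\;
Draw $d\in\Z_3$ according to~\eqref{eq:digit}\;
Split $d$ as in Lemma~\ref{lem:ikos} with $\Delta=\delta/(4k)$, and send each share with label $j$\;
}
\end{algorithm}

\begin{algorithm}[h]
\caption{Analyzer $\cA_F$}
\label{alg:ana}
\KwIn{The shuffled messages; the public randomness}
\For{each key $j\in[k]$}{
Let $Y_j\in\Z_3$ be the sum of the shares with label $j$\;
Set $X_j\gets W\sgn(q_j)\,\frac{(2m)^{t_j}}{t_j!}\,\lambda^{-n}\re\left(\zeta^{Y_j}\prod_{i=1}^{t_j}\overline{\omega_{j,i}}\right)$\;
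}
\Return{$\sum_jX_j$}\;
\end{algorithm}

\begin{theorem}
\label{thm:shuf-upper}
For every statistic $F$ of degree $m$, all $k$ and $n$, $\gamma\in(0,1]$, and $\delta\in(0,1)$, the protocol $\cP_F$
\begin{enumerate}[label=\Roman*.]
\item is $(\eps,\delta,\gamma)$-robustly shuffle private;
\item has error $O_\gamma(\cE_\prd(F,\eps^{1/\gamma}))$;
\item uses $O(k\log(nk/\delta))$ messages per user, each consisting of a key and a digit.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix the public randomness and suppose that $h$ users take part. The sums $Y_j$ are independent, and
\begin{equation}
\label{eq:mult}
\E[\zeta^{Y_j}]=\lambda^h\prod_{a\in w_j}z_j(a),
\end{equation}
where the product runs over the letters of the participating records with key $j$.

\underline{Privacy (I)}: If $h\ge\gamma n$, then~\eqref{eq:mult} has modulus at most $\eta$. By~\eqref{eq:digit}, each value of $Y_j$ has probability between $(1-2\eta)/3$ and $(1+2\eta)/3$. Changing one record affects at most two keys, so $(Y_j)_j$ is private with parameter $2\ln\frac{1+2\eta}{1-2\eta}\le\eps$. By Lemma~\ref{lem:ikos}, the shuffled messages are within distance $k\Delta$ of a post-processing of $(Y_j)_j$. They are therefore $(\eps,(1+e^\eps)k\Delta)$-differentially private, and $(1+e^\eps)k\Delta\le\delta$.

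\underline{Accuracy (II)}: Take $h=n$. Multiply~\eqref{eq:mult} by $\prod_i\overline{\omega_{j,i}}$, expand the product, and average over the phases. A term survives only if it uses each phase exactly once. So the average is zero unless $|w_j|=t_j$. In that case it equals $\lambda^n(2m)^{-t_j}$ times the sum of $\phi_{j,1}\cdots\phi_{j,t_j}$ over all $t_j!$ orderings of $w_j$.

Now average over the choice of term. If $|w_j|\le m$, then $\E[X_j]$ is the mean of $g_{|w_j|}$ over the orderings of $w_j$. Otherwise it is zero. Each $f_t$ is symmetric, so the total bias is at most $k\max_t\|f_t-g_t\|_\infty$. The $X_j$ are independent and satisfy $|X_j|\le We^{2m}(10/\eps)^{1/\gamma}$. Chebyshev's inequality gives the claim.

\underline{Communication (III)}: Each user sends $s$ shares for each key.
\end{proof}

\subsection{Lower Bound for Robust Shuffle Privacy}
If $\gamma<1/r$, the users contain $r$ disjoint groups, each large enough to be private on its own. The groups' messages are independent given the public randomness. If we put a key's records in different groups, their effects multiply as scalars. A pan-private algorithm has a single state and is subject to no such constraint.

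We allow some letters to lie outside the groups, since the separation will need this. Write $a_{>r}=(a_{r+1},\dots,a_t)$, which is empty if $t\le r$.

\begin{lemma}
\label{lem:groups}
Let $1\le r\le m$, $\gamma<1/r$, and $n\ge6mk/(1-r\gamma)$. Let $\cP$ be $(\eps,\delta,\gamma)$-robustly shuffle private, and let $t\le m$. Then $\cP$ has a view with the following property. For every probe there are a random variable $\omega$, functions $\phi_{\omega,i}:\Sigma\to[-1,1]$, and real-valued functions $h_\omega$ such that
\[
g_c(a)=\E_\omega\Big[h_\omega(a_{>r})\prod_{i\le\min(r,t)}\phi_{\omega,i}(a_i)\Big]+O(\delta)\qquad\text{for all }a\in\Sigma^t.
\]
Moreover, for every distribution $\bD$, if $a\sim\bD$ is independent of $\omega$, then
\[
\E[h_\omega(a_{>r})^2]=O\bigl(\eps^2(\|c\|_\bD^2+\delta)\bigr).
\]
\end{lemma}
\begin{proof}
Form disjoint groups $U_1,\dots,U_r$, each starting with $\lceil\gamma n\rceil$ blank users. Add stage $0$ to $U_1$, and add stage $i$ to $U_i$ for $1\le i\le\min(r,t)$. The remaining stages lie outside the groups. This takes at most $r(\gamma n+1)+5mk\le n$ users.

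Let $\rho$ be the public randomness, and let $M_i$ be the shuffled messages of $U_i$. Let $S$ consist of $\rho$, $M_1,\dots,M_r$, and the letters $a_{j,>r}$ of all keys. Given $S$ and $\sigma$, we can run the remaining users, shuffle their messages with the $M_i$, and apply the analyzer. Given $\rho$, the $M_i$ are independent and each is $(\eps,\delta)$-differentially private. So $S$ is a view.

Fix a probe with key $j$, and condition on $\rho$. Let $\mu_i$ be the law of $M_i$ when all positions of key $j$ are blank. By group privacy and Fact~\ref{fact:close}(b), the law of $M_1$ given $(b_j,a_j)=(b,a)$ is within $O(\delta)$ of $L_1^{b,a_1}\mu_1$ in $\|\cdot\|_1$. For $i\ge2$, the law of $M_i$ is likewise within $O(\delta)$ of $L_i^{a_i}\mu_i$. All of these functions $L$ satisfy $|L-1|=O(\eps)$. A group that holds no letter of key $j$ has no dependence on $a$, and for such a group with $i\ge2$ we take $L_i=1$.

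Let $\omega=(\rho,M_1,\dots,M_r)$, where the $M_i$ are drawn independently from the $\mu_i$ given $\rho$. Replacing the laws of the $M_i$ one at a time gives
\[
g_c(a)=\E_\omega\Big[c(\omega,a_{>r})\,\bigl(L_1^{1,a_1}-L_1^{0,a_1}\bigr)\prod_{i=2}^rL_i^{a_i}\Big]+O(\delta).
\]
The difference in parentheses is $O(\eps)$, and each $L_i$ with $i\ge2$ is $O(1)$. Rescale these factors into $[-1,1]$ to obtain the $\phi_{\omega,i}$. Absorb the scales into $h_\omega$, along with any factor that involves no letter. Then $|h_\omega(a_{>r})|\le O(\eps)\,|c(\omega,a_{>r})|$.

Finally, given $\rho$, the tuple $(M_1,\dots,M_r)$ is $(\eps,\delta)$-differentially private in the records of the groups. Group privacy and Fact~\ref{fact:close}(a) give
\[
\E_\omega[c(\omega,a_{>r})^2]=O\bigl(\E[c(S)^2\mid b_j=b,\,a_j=a]+\delta\bigr)
\]
for every $(b,a)$. Averaging over $(b,a)$ proves the last claim.
\end{proof}

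\begin{theorem}
\label{thm:shuf-lower}
Let $k\ge k_0$, $\delta\le1/k$, $\gamma<1/m$, and $n\ge6mk/(1-m\gamma)$. Every $(\eps,\delta,\gamma)$-robustly shuffle private protocol for a statistic $F$ of degree $m$ has error $\Omega(\cE_\prd(F,\eps))$.
\end{theorem}
\begin{proof}
Take $t$ and $T$ from Fact~\ref{fact:dual} with $\star=\prd$, and take any distribution $\bD\ge|T|$. Apply Lemma~\ref{lem:groups} with $r=m$, so that $h_\omega$ is a scalar. A product of functions with values in $[-1,1]$ has product norm at most $1$. Every probe therefore satisfies
\[
|\ip T{g_c}|\le\frac{\E|h_\omega|}{\eps\sqrt k}+O(\delta)=O\!\left(\frac{\|c\|_\bD}{\sqrt k}+\frac1k\right).
\]
Lemma~\ref{lem:direct} completes the proof.
\end{proof}

\section{Comparing the Two Models}
\label{sec:compare}
\subsection{Two Records per Key}
Grothendieck's inequality says that there is an absolute constant $K_G$ with the following property (see~\cite{Pis12}). If $g(a_1,a_2)=\ip{x_{a_1}}{y_{a_2}}$ for vectors of length at most $1$, then $\|g\|_\prd\le K_G$. It extends to higher degree, at a cost, by a standard argument with random signs (as in~\cite{BV13}).

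\begin{lemma}
\label{lem:groth}
For $t\ge2$ and $g:\Sigma^t\to\R$, we have $\|g\|_\prd\le K_G\,|\Sigma|^{(t-2)/2}\,\|g\|_\seq$.
\end{lemma}
\begin{proof}
Fix a sequential representation of $g$. For $t=2$, apply Grothendieck's inequality to the vectors $A_1(a_1)v$ and $A_2(a_2)^\top u$. For $t>2$, let $\xi\in\{\pm1\}^\Sigma$ be uniform, and put $g_\xi=\sum_{a\in\Sigma}\xi(a)g(\cdot,a)$. Then $g(\cdot,a_t)=\E[\xi(a_t)g_\xi]$, so $\|g\|_\prd\le\E\|g_\xi\|_\prd$. The function $g_\xi$ has a sequential representation with $\sum_a\xi(a)A_t(a)^\top u$ in place of $u$. This vector has expected length at most $\sqrt{|\Sigma|}\,\|u\|$, and the claim follows by induction.
\end{proof}

Combining Lemma~\ref{lem:groth} and the inequality $\|g\|_\seq\le\|g\|_\prd$ with the four theorems above gives conversions in both directions.

\begin{corollary}
\label{cor:convert}
Let $F$ have degree $m$, and let $k\ge k_0$, $0<\delta\le1/k$, and $n\ge5mk$. Let $\alpha_{\mathrm{pan}}$ and $\alpha_{\mathrm{shuf}}$ be the optimal errors under $(\eps,\delta)$-pan-privacy and $(\eps,\delta,\gamma)$-robust shuffle privacy.
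\begin{enumerate}[label=\Roman*.]
\item For every $\gamma$, we have $\alpha_{\mathrm{shuf}}=O_\gamma\bigl(\eps^{1-1/\gamma}\,|\Sigma|^{\max(0,m-2)/2}\,\alpha_{\mathrm{pan}}\bigr)$.
\item If $\gamma<1/m$ and $n\ge6mk/(1-m\gamma)$, then $\alpha_{\mathrm{pan}}=O(\alpha_{\mathrm{shuf}})$.
\end{enumerate}
In particular, suppose that $m\le2$, that $\eps$ and $\gamma<1/2$ are constants, and that $n\ge12k/(1-2\gamma)$. Then the two errors agree up to a constant factor, for every alphabet.
\end{corollary}

\subsection{Three Records per Key}
A family $\cH$ of three-element subsets of $\Sigma$ is \emph{linear} if any two letters lie together in at most one member. Let $F_\cH$ be the statistic of degree $3$ that counts the keys having exactly three records whose letters form a member of $\cH$. Thus $f_0=f_1=f_2=0$, and $f_3$ is the indicator of $\cH$.

\begin{theorem}
\label{thm:sep}
\begin{enumerate}[label=\Roman*.]
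\item For every linear family $\cH$, there is an $\eps$-pan-private algorithm for $F_\cH$ with error $O(\sqrt k/\eps)$.
\item For every $N\ge1$, there is a linear family $\cH$ on $3N$ letters with the following property. If $k\ge k_0$, $\delta\le1/k$, $\gamma<1/2$, and $n\ge18k/(1-2\gamma)$, then every $(\eps,\delta,\gamma)$-robustly shuffle private protocol for $F_\cH$ has error
\[
\Omega\left(\min\left(k,\frac{\sqrt{kN}}\eps\right)\right).
\]
\end{enumerate}
All hidden constants are absolute.
\end{theorem}

Theorem~\ref{thm:shuf-lower} would require $\gamma<1/3$ here. To reach $\gamma<1/2$, we use only two private groups and reveal the third letter. This works provided that the dual witness is small against every function of that letter.

\begin{lemma}
\label{lem:mixed}
Let $F$ have degree $3$, and let $k,\delta,\gamma,n$ be as in Theorem~\ref{thm:sep}(II). Suppose that $|T|\le\bD$ on $\Sigma^3$, and that $\beta>0$ satisfies
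\begin{equation}
\label{eq:mixing}
\Big|\sum_{a\in\Sigma^3}T(a)\,\phi(a_1)\,\psi(a_2)\,h(a_3)\Big|\le\beta\sqrt{\E_{a\sim\bD}[h(a_3)^2]}
\end{equation}
for all $\phi,\psi:\Sigma\to[-1,1]$ and $h:\Sigma\to\R$. Then every $(\eps,\delta,\gamma)$-robustly shuffle private protocol for $F$ has error $\Omega\bigl(\ip T{f_3}\cdot\min(k,\sqrt k/(\eps\beta))\bigr)$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:groups} with $r=2$ and $m=t=3$. Use~\eqref{eq:mixing} for each $\omega$, and then use Jensen's inequality. Every probe satisfies
\[
|\ip T{g_c}|=O\bigl(\eps\beta(\|c\|_\bD+\sqrt\delta)+\delta\bigr).
\]
So $T'=\min\bigl(1,1/(\eps\beta\sqrt k)\bigr)\,T$ satisfies~\eqref{eq:probe} with $\kappa=O(1)$. Apply Lemma~\ref{lem:direct} to $T'$.
\end{proof}

The witness comes from the next lemma, which is proved in Appendix~\ref{app:signs}.

\begin{lemma}
\label{lem:signs}
For every $N$, there is a function $\xi:\Z_N^2\to\{\pm1\}$ that equals $1$ on at least half of its inputs and satisfies, for all $\phi,\psi:\Z_N\to[-1,1]$,
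\[
\sum_{z\in\Z_N}\Big(\sum_{x\in\Z_N}\xi(x,z)\,\phi(x)\,\psi(-x-z)\Big)^2\le8N^2.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
\underline{Pan-privacy (I)}: The first record selects a basis vector, the second moves it to the letter that would complete the triple, and the third checks that letter. Formally, let $A_1(a):\R\to\R^\Sigma$ map $1$ to $e_a$, and let $A_3(a)=e_a^\top$. Let $A_2(a)$ map $e_{a'}$ to $e_{a''}$ if $\{a,a',a''\}\in\cH$, and to zero if there is no such $a''$. Since $\cH$ is linear, $a''$ is unique, and different letters $a'$ give different letters $a''$. So $A_2(a)$ is a contraction. We have $f_3(a)=A_3(a_3)A_2(a_2)A_1(a_1)$ for every ordered triple, so $\|f_3\|_\seq\le1$. Apply Theorem~\ref{thm:pan-upper}.

\underline{Robust shuffle privacy (II)}: Let $\Sigma=\{1,2,3\}\times\Z_N$, and take $\xi$ from Lemma~\ref{lem:signs}. Let $\cH$ consist of the triples $\{(1,x),(2,y),(3,z)\}$ with $x+y+z=0$ and $\xi(x,z)=1$. Any two of $x,y,z$ determine the third, so $\cH$ is linear.

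Let $T((1,x),(2,y),(3,z))=\xi(x,z)/N^2$ when $x+y+z=0$, and let $T=0$ elsewhere. Then $\bD=|T|$ is a distribution under which $z$ is uniform, and $\ip T{f_3}\ge1/2$. By Cauchy--Schwarz and Lemma~\ref{lem:signs}, the left side of~\eqref{eq:mixing} is at most
\[
\frac1{N^2}\cdot\sqrt{8N^2}\cdot\sqrt{N\,\E_\bD[h(a_3)^2]}.
\]
So~\eqref{eq:mixing} holds with $\beta=\sqrt{8/N}$, and Lemma~\ref{lem:mixed} applies.
\end{proof}

For constant $\eps$ and $\gamma$ and $0<\delta\le1/k$, this gap is optimal in two senses. By Corollary~\ref{cor:convert}(I), no statistic of degree $3$ has a gap larger than $O(\sqrt{|\Sigma|})$. Also, no statistic of constant degree has a gap larger than $O(\sqrt k)$. Indeed, outputting $0$ has error $k\max_t\|f_t\|_\infty$, while $\cE_\seq(F,\eps)\ge\sqrt k\max_t\|f_t\|_\infty$.

We finish with an explicit example. For a finite group $G$, let $\cH_G$ be the linear family of triples $\{(1,x),(2,y),(3,z)\}$ with $xyz=1$. Its pan-private error is $O(\sqrt k/\eps)$ for every $G$.

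\begin{corollary}
\label{cor:group}
Let $k,\delta,\gamma,n$ be as in Theorem~\ref{thm:sep}(II). Let $G$ be a nontrivial finite group whose nontrivial irreducible complex representations all have dimension at least $D$. Then every $(\eps,\delta,\gamma)$-robustly shuffle private protocol for $F_{\cH_G}$ has error $\Omega(\min(k,\sqrt{kD}/\eps))$. In particular, the error is $\Omega(k)$ for $G=\mathrm{SL}_2(p)$ with any prime $p>2k$.
\end{corollary}
\begin{proof}
Let $P_1$ be uniform on the triples in $G^3$ with $xyz=1$, and let $P_0$ be uniform on $G^3$. Regard both as distributions on ordered triples $((1,x),(2,y),(3,z))$. Put $T=(P_1-P_0)/2$ and $\bD=(P_1+P_0)/2$. Then $\ip T{f_3}=(1-1/|G|)/2\ge1/4$.

With convolution and norms normalized by the uniform measure, the mixing inequality for quasirandom groups~\cite{Gow08,BNP08} states that
\[
\|\phi*\psi-\E[\phi]\,\E[\psi]\|_2\le D^{-1/2}\,\|\phi\|_2\,\|\psi\|_2.
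\]
The sum in~\eqref{eq:mixing} equals $\frac12\E_z\bigl[\bigl((\phi*\psi)(z^{-1})-\E[\phi]\E[\psi]\bigr)h(z)\bigr]$. So~\eqref{eq:mixing} holds with $\beta=D^{-1/2}$, and Lemma~\ref{lem:mixed} applies. For $\mathrm{SL}_2(p)$ we may take $D=(p-1)/2$, by a theorem of Frobenius (see~\cite{Gow08}).
\end{proof}

If $G$ is abelian, the indicator of $xyz=1$ is the average of $\re(\chi(x)\chi(y)\chi(z))$ over the characters $\chi$. Each such term is a signed sum of four real products, and there are six orders of the records. Hence $\|f_3\|_\prd\le24$, and for constant $\eps$ and $\gamma$, Theorem~\ref{thm:shuf-upper} gives error $O(\sqrt k)$.

\section{Conclusion and Further Questions}
\label{sec:conc}
The agreement between the two models on distinct elements extends to all statistics of degree two, and it ends at degree three. Our arguments leave the following questions open.
\begin{enumerate}
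\item \emph{Does an honest majority remove the separation?} Lemma~\ref{lem:mixed} needs two disjoint groups that are each private, with some users left over. Such groups do not exist when $\gamma\ge1/2$. We do not know the robust shuffle error of $F_\cH$ in that range.
\item \emph{Which norm governs $1/m\le\gamma<1/2$?} Lemma~\ref{lem:groups} factors out only as many letters as there are private groups. For $m=3$, is the condition~\eqref{eq:mixing} the only further obstacle, or is the product norm still the right measure?
\item \emph{What happens for large alphabets when the degree grows?} Our constants deteriorate at least exponentially in $m$. In the pan-private lower bound, each truncated kernel may expand norms by $e^{\eps/2}$. Can an algorithm exploit this over a long word and beat the sequential norm?
\end{enumerate}

\appendix
\section{Appendix}
\subsection{Proof of the Square-Root Bound}
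\label{app:base}
\begin{proof}[Proof of Lemma~\ref{lem:base}]
Let $M=\|f_t\|_\infty$, which we may assume is positive. Set every $a_j$ to one word at which $|f_t|=M$. Draw $b,\sigma\in\{0,1\}^k$ uniformly and independently. Let $b'$ be a fresh draw from the conditional law of $b$ given $S$, and let $d$ be the Hamming distance between $b$ and $b'$.

\underline{The two vectors are far apart}: Put $\Lambda=e^{m+1}$ and $d_0=\lfloor k/(20\Lambda)\rfloor$. Let $J\in[k]$ be uniform and independent of everything else. The vector $b'$ is a post-processing of $S$. So flipping $b_J$ changes the law of $b'$ only as much as the definition of a view allows. This flip preserves the uniform law of $(b,J)$. It turns the event $\{d\le d_0,\ b'_J=b_J\}$ into the event $\{d\le d_0+1,\ b'_J\ne b_J\}$. Hence
\begin{align*}
\left(1-\frac{d_0}k\right)\Prob[d\le d_0]&\le\Prob[d\le d_0,\ b'_J=b_J]\\
&\le\Lambda\,\Prob[d\le d_0+1,\ b'_J\ne b_J]+(m+1)\Lambda\delta\\
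&\le\frac{\Lambda(d_0+1)}k+\frac{(m+1)\Lambda}k.
\end{align*}
For $k\ge k_0$, the last expression is at most $1/10$. Therefore $\Prob[d\le d_0]\le1/5$.

\underline{Both vectors explain the output}: The output depends only on $S$, $\sigma$, and fresh randomness. Its joint law with $(b',\sigma)$ is thus the same as its joint law with $(b,\sigma)$. By accuracy and a union bound, $|\ip{b-b'}\sigma|\le2\alpha/M$ with probability at least $4/5$.

On the other hand, $\sigma$ is independent of $(b,b')$. Given that pair, $\ip{b-b'}\sigma$ is an integer shift of $\mathbf{Bin}(d,1/2)$, whose point masses are at most $1/\sqrt d$. So
\[
\frac45\le\frac15+\frac{4\alpha/M+1}{\sqrt{d_0+1}}.
\]
Since $d_0+1\ge k/(20\Lambda)$ and $k\ge k_0$, this gives $\alpha=\Omega(M\sqrt k)$.
\end{proof}

\subsection{Proof of the Random Sign Bound}
\label{app:signs}
\begin{proof}[Proof of Lemma~\ref{lem:signs}]
The sum is convex in $\phi$ and in $\psi$ separately, so it suffices to consider functions with values in $\{\pm1\}$. Fix one such pair and choose $\xi$ uniformly. The inner sums $Y_z$ are independent, and each is a sum of $N$ independent uniform signs. For an independent standard Gaussian $Z$,
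\[
\E\bigl[e^{Y_z^2/(4N)}\bigr]=\E\bigl[e^{ZY_z/\sqrt{2N}}\bigr]\le\E\bigl[e^{Z^2/4}\bigr]=\sqrt2.
\]
Markov's inequality gives $\Prob[\sum_zY_z^2>8N^2]\le2^{N/2}e^{-2N}$. There are $4^N$ pairs $(\phi,\psi)$, and $4\sqrt2\,e^{-2}<1$. So some $\xi$ satisfies the bound for all pairs. Negating $\xi$ preserves the bound, so we may assume that at least half of its values are $1$.
\end{proof}

\end{document}
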